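\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rmrk}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\w}{\mathrm{wt}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\RM}{\mathrm{RM}}

\title{\LARGE\bf The Error-Correcting Radius of Successive Cancellation Decoding of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many errors on the binary symmetric channel are guaranteed to be corrected by successive cancellation (SC) decoding with exact likelihoods. For every information set that gives minimum distance $d=2^k\ge2$, the decoder corrects all patterns of weight less than $\min\{d/2,F_{k+2}\}$, where $F_j$ is the $j$th Fibonacci number. The bound is attained by Reed--Muller codes of large order when the crossover probability is small enough in terms of $k$. For every fixed crossover probability, the worst radius among codes of distance $d$ is $d^{\nu+o(1)}$, where $\nu=0.694\ldots$ is the binary logarithm of the golden ratio. On reliable synthetic channels the loss is at most a factor of order $\sqrt{\log d}$, but some capacity-achieving polar codes designed for the channel still fall short of $d/2$ by a constant factor. Finally, for some Reed--Muller codes, SC list decoding needs a list of superpolynomial size to correct all patterns of weight less than $d/2$.
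\end{abstract}

\begin{IEEEkeywords}
Polar codes, Reed--Muller codes, successive cancellation decoding, bounded-distance decoding, weight distribution.
\end{IEEEkeywords}

\section{Introduction}
At each stage, the successive cancellation (SC) decoder of a polar code~\cite{arikan} chooses between two cosets of a linear code. Polyanskaya, Davletshin and Polyanskii~\cite{pdp} describe this choice as a form of closest coset decoding, and they compute the weight distributions (WDs) of both cosets. The same distributions were used for code construction in~\cite{niu}, and the WD of an arbitrary polar coset was computed in~\cite{yfv}.

The coset chosen by the decoder is the closest one only in the sense of total likelihood. This raises a basic question. If the two cosets are at distance $d$ and fewer than $d/2$ errors occur, does the decoder make the right choice? If not, how many errors is it sure to correct?

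For the simplified versions of the decoder the answer is known. Recursive decoding of Reed--Muller (RM) codes corrects all patterns of weight less than $d/2$, both with the min-sum rule~\cite{sb} and with the product and midpoint rules of Dumer~\cite[Section III]{dumer}. On the binary symmetric channel (BSC) with crossover probability $p$, these rules are the limits of the exact rule as $p\to0$ and $p\to1/2$, respectively. One might therefore expect the exact rule, which is used in~\cite{ds,arikan}, to give the same guarantee. We are not aware of earlier work that determines its radius.

We show that the guarantee holds for $d\le16$ and can fail for every larger power of two. The worst-case radius for $d=2^k\ge32$ is exactly $F_{k+2}-1$, which is of order $d^{0.694\ldots}$. Thus the min-sum approximation, which can lose rate under random noise~\cite{cts}, may correct polynomially more worst-case errors than the decoder it approximates. The extremal examples use unreliable synthetic channels, so we also study typical and reliable ones. The main tool is to measure all likelihood ratios against the ratio of the two weight enumerators from~\cite{pdp}.

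The golden ratio has appeared before in the analysis of SC decoding with three-level quantized messages. That decoder was studied in~\cite{hu}, and Inan and Telatar~\cite{it} showed that the golden ratio governs its rate of polarization. Our extremal patterns borrow the recursion behind this fact: we make the unquantized decoder imitate the three-level one.

\subsection{Outline}
Section~\ref{sec:def} fixes the notation and gives a counterexample of length $128$. In Section~\ref{sec:worst}, we prove the Fibonacci bound and show that it is attained. Section~\ref{sec:rel} relates the radius to the WDs and treats typical stages, reliable stages and capacity-achieving codes. List decoding is considered in Section~\ref{sec:list}, and Section~\ref{sec:concl} lists open problems.

\section{Notations and Definitions}\label{sec:def}
Let $N=2^n$, and let $\g_0,\ldots,\g_{N-1}$ be the rows of $G_N:=G_2^{\otimes n}$, where $G_2:=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. We identify an index $i$ with its $n$-bit binary expansion $\omega$, most significant bit first, and call $\omega$ a \emph{word}. Juxtaposition denotes concatenation, $1^j$ and $0^j$ denote runs, and $\varnothing$ is the empty word. If $\omega$ has $k$ ones, then $\g_i$ has Hamming weight $d_\omega:=2^k$. An information set $\A\subset\{0,1\}^n$ defines the code spanned by the corresponding rows, whose minimum distance is $\min_{\omega\in\A}d_\omega$~\cite[Lemma 3]{hku}. The words of length $r+k$ with at least $k$ ones define the code $\RM(r,r+k)$ of order $r$ and distance $2^k$.

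The channel is the BSC with crossover probability $p\in(0,1/2)$. We put
$$
z:=\frac{p}{1-p},\qquad \lambda:=\ln\frac1z,\qquad \varphi:=\frac{1+\sqrt5}{2},\qquad \nu:=\log_2\varphi .
$$
The Fibonacci numbers are $F_0=0$, $F_1=1$, $F_{j+2}=F_{j+1}+F_j$, and they satisfy $\varphi^{j}\le F_{j+2}\le\varphi^{j+1}$. Constants implied by $O_p(\cdot)$ depend only on $p$.

\subsection{Cosets and the Decision Rule}
The zero and the one cosets of the stage $\omega$ with index $i$ are
$$
C^0_\omega:=\langle\g_{i+1},\ldots,\g_{N-1}\rangle,\qquad C^1_\omega:=\g_i+C^0_\omega .
$$
A \emph{pattern} for $\omega$ is a vector $\e\in\{0,1\}^N$. Define
\begin{equation}\label{eq:llr}
\ell_\omega(\e):=\ln\frac{\sum_{\vv\in C^0_\omega}z^{\w(\e+\vv)}}{\sum_{\vv\in C^1_\omega}z^{\w(\e+\vv)}} .
\end{equation}
Suppose that the channel adds $\e$ to a codeword and that all decisions before the stage $\omega$ are correct. By linearity, $\ell_\omega(\e)$ is the log-likelihood ratio of the correct bit value against the wrong one. So the decision on an information bit is correct if $\ell_\omega(\e)>0$ and wrong if $\ell_\omega(\e)<0$. Ties are broken by a fair coin.

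Write $[\e',\e'']$ for the vector with $\e'$ in the even coordinates and $\e''$ in the odd ones. We call $\e'$ and $\e''$ its \emph{halves}. Rows $2i$ and $2i+1$ of $G_{2N}=G_N\otimes G_2$ are $[\g_i,\0]$ and $[\g_i,\g_i]$. As in~\cite{yfv}, for $b\in\{0,1\}$ this gives
\begin{equation}\label{eq:cosets}
C^b_{\omega1}=[C^b_\omega,C^b_\omega],\qquad
C^b_{\omega0}=[C^b_\omega,C^0_\omega]\cup[C^{1-b}_\omega,C^1_\omega].
\end{equation}
The usual recursion follows: $\ell_\varnothing(0)=\lambda$, $\ell_\varnothing(1)=-\lambda$, and
\begin{equation}\label{eq:rec}
\ell_{\omega1}([\e',\e''])=\ell_\omega(\e')+\ell_\omega(\e''),\qquad
\ell_{\omega0}([\e',\e''])=\ell_\omega(\e')\boxplus\ell_\omega(\e'').
\end{equation}
Here $\boxplus$ is defined by $\theta(x\boxplus y)=\theta(x)\theta(y)$, where $\theta(x):=\tanh(x/2)$.

Let $T_\omega(z)$ and $S_\omega(z)$ be the weight enumerators of $C^0_\omega$ and $C^1_\omega$, and put
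$$
\Lambda_\omega:=\ell_\omega(\0)=\ln\frac{T_\omega(z)}{S_\omega(z)} .
$$
By~\eqref{eq:rec} and induction,
\begin{equation}\label{eq:clean}
\Lambda_{\omega1}=2\Lambda_\omega,\qquad
\Lambda_{\omega0}=\Lambda_\omega\boxplus\Lambda_\omega=\ln\cosh\Lambda_\omega,\qquad
|\ell_\omega(\e)|\le\Lambda_\omega .
\end{equation}
In particular $\Lambda_\omega>0$. Also, \eqref{eq:llr} shows that $\ell_\omega(\g_i)=-\Lambda_\omega$.

\subsection{Error-Correcting Radius}
Define
$$
t_\omega:=\min\{\w(\e):\ell_\omega(\e)\le0\},\qquad
\bar t_\omega:=\min\{\w(\e):\ell_\omega(\e)<0\},
$$
and let $t(\A)$ and $\bar t(\A)$ be their minima over $\omega\in\A$. The SC decoder corrects every pattern of weight less than $t(\A)$. It fails with probability at least $1/2$ on some pattern of weight $t(\A)$, and with certainty on some pattern of weight $\bar t(\A)$. Hence its \emph{radius} is $t(\A)-1$.

The sign of $x\boxplus y$ is the sign of $xy$. Using this and the patterns $[\e,\0]$ and $[\e,\e]$, we get
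\begin{equation}\label{eq:mono}
t_{\omega0}=t_\omega,\qquad \bar t_{\omega0}=\bar t_\omega,\qquad
t_{\omega1}\le2t_\omega,\qquad \bar t_{\omega1}\le2\bar t_\omega .
\end{equation}
So the ratios $t_\omega/d_\omega$ and $\bar t_\omega/d_\omega$ never increase when $\omega$ is extended. Since $\ell_{\omega1}([\g_i,\0])=0$, every word that contains a one satisfies
\begin{equation}\label{eq:half}
t_\omega\le d_\omega/2 .
\end{equation}
This inequality can be strict.

\begin{exmp}
Let $p=1/4$ and $\omega=1100111$, which is an information index of the $[128,29,32]$ code $\RM(2,7)$. For the prefix $11$, the zero pattern has $\theta(\ell)=40/41$, and a pattern of weight three has $\theta(\ell)=-4/5$. After padding with zeros, their values for the prefix $1100$ are
$$
\theta^{-1}\!\left((40/41)^4\right)=3.008\ldots,\qquad
\theta^{-1}\!\left(-\tfrac45(40/41)^3\right)=-1.913\ldots
$$
The suffix $111$ adds eight such values. Three of the first kind and five of the second give $\ell_\omega<-0.5$. Hence SC decoding fails on a pattern of weight $15$, although the transmitted codeword is the unique nearest one.
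\end{exmp}

\section{Worst-Case Radius of Successive Cancellation Decoding}\label{sec:worst}
We first prove a lower bound that depends only on the minimum distance. Then we construct patterns that attain it.

\subsection{The Fibonacci Bound}
\begin{theorem}\label{th:lower}
For every $p\in(0,1/2)$ and every word $\omega$ with $k$ ones,
\begin{equation}\label{eq:main}
\bar t_\omega\ge F_{k+2},\qquad t_\omega\ge\min\{2^{k-1},F_{k+2}\}.
\end{equation}
Consequently, for every information set that gives minimum distance $2^k$, SC decoding corrects all patterns of weight less than $\min\{2^{k-1},F_{k+2}\}$.
\end{theorem}

For the proof, define the \emph{deficiency} of a pattern by
$$
\delta_\omega(\e):=1-\ell_\omega(\e)/\Lambda_\omega\in[0,2].
$$
A tie corresponds to deficiency $1$, and a wrong decision to a larger deficiency. By~\eqref{eq:rec},
\begin{equation}\label{eq:avg}
\delta_{\omega1}([\e',\e''])=\tfrac12\left(\delta_\omega(\e')+\delta_\omega(\e'')\right).
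\end{equation}
The effect of a zero is described by the function
$$
h_\omega(x):=1-\frac{\left((1-x)\Lambda_\omega\right)\boxplus\Lambda_\omega}{\Lambda_{\omega0}},\qquad x\in[0,2],
$$
which satisfies $\delta_{\omega0}([\e,\0])=h_\omega(\delta_\omega(\e))$.

\begin{lemma}\label{lem:h}
The function $h=h_\omega$ has the following properties.
\begin{enumerate}
\item It is strictly increasing and fixes $0$, $1$ and $2$. Moreover, $h(x)<x$ on $(0,1)$ and $h(x)>x$ on $(1,2)$.
\item We have $h(x)\le\kappa_\omega x$, where $\kappa_\omega:=\Lambda_\omega\theta(\Lambda_\omega)/\Lambda_{\omega0}$.
\item If $x,y\ge0$ and $x+y\le2$, then $h(x)+h(y)\le h(x+y)$.
\item If $\sigma=\delta_\omega(\e')+\delta_\omega(\e'')$, then $\delta_{\omega0}([\e',\e''])\le h(\min\{\sigma,2\})$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:h}]
Write $\Lambda=\Lambda_\omega$. The map $y\mapsto y\boxplus\Lambda$ is odd and has derivative
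$$
\frac{\sinh\Lambda}{\cosh\Lambda+\cosh y}\in(0,\theta(\Lambda)],
$$
which is strictly decreasing for $y\ge0$. Hence $h$ is strictly increasing, is strictly convex on $[0,1]$, and satisfies $h(2-x)=2-h(x)$ and $h'\le\kappa_\omega$. As $h(0)=0$ and $h(1)=1$, properties 1) and 2) follow.

For 3), assume $x\ge y$. If $x+y\le1$, the claim follows from convexity and $h(0)=0$. If $x\le1<x+y$, then $h(x)+h(y)\le x+y\le h(x+y)$. If $x>1$, then symmetry and the first case give
$$
h(x+y)-h(x)=h(2-x)-h(2-x-y)\ge h(y).
$$

For 4), put $\ell'=\ell_\omega(\e')$ and $\ell''=\ell_\omega(\e'')$. Suppose that one of them, say $\ell'$, is negative. Then $\ell'\boxplus\ell''\ge\ell'\boxplus\Lambda$, so the deficiency is at most $h(\delta_\omega(\e'))$, which suffices. If both are nonnegative, the deficiency is at most $1$, which suffices for $\sigma\ge1$. Finally, let $\sigma<1$. Then $\ell'$ and $\ell''$ lie in $[(1-\sigma)\Lambda,\Lambda]$ and have the same sum as the endpoints of this interval. Since $\ln\theta$ is concave on $(0,\infty)$, we obtain $\theta(\ell')\theta(\ell'')\ge\theta((1-\sigma)\Lambda)\,\theta(\Lambda)$, as required.
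\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We strengthen the statement to cover finite families $\E$ of patterns for $\omega$, with repetitions allowed. Let $\w(\E)$ be the total weight and $\Delta(\E)$ the total deficiency of such a family. By induction on the length of $\omega$, we prove~\eqref{eq:main} together with the following implications for all integers $s\ge1$:
\begin{align}
\Delta(\E)>2s\ &\Longrightarrow\ \w(\E)\ge sF_{k+2}+F_{k+1},\label{eq:strict}\\
\Delta(\E)\ge2s\ &\Longrightarrow\ \w(\E)\ge\min\{s2^k,\ sF_{k+2}+F_{k+1}\}.\label{eq:weak}
\end{align}
For the empty word, $\Delta(\E)=2\w(\E)$ and $t_\varnothing=\bar t_\varnothing=1$, so all claims hold. Assume them for a word $\omega$ with $k$ ones. Given a family $\E$ for $\omega1$ or $\omega0$, let $\E'$ consist of both halves of each member. This is a family for $\omega$, and $\w(\E')=\w(\E)$.

\textbf{Case 1:} the word $\omega1$. By~\eqref{eq:avg}, $\Delta(\E')=2\Delta(\E)$. Applying~\eqref{eq:strict} and~\eqref{eq:weak} with $s=1$ to the halves of a single pattern gives~\eqref{eq:main} for $\omega1$. Applying them to $\E'$ with $2s$ in place of $s$ gives both implications for $\omega1$, because
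$$
(2sF_{k+2}+F_{k+1})-(sF_{k+3}+F_{k+2})=(s-1)F_k\ge0 .
$$

\textbf{Case 2:} the word $\omega0$. The bounds~\eqref{eq:main} follow from~\eqref{eq:mono}. We prove the two implications by a second induction, on $s$.

Let $s=1$. If $\Delta(\E')\le2$, then parts 3) and 4) of Lemma~\ref{lem:h} give $\Delta(\E)\le h_\omega(\Delta(\E'))$. Therefore $\Delta(\E)>2$ forces $\Delta(\E')>2$, and $\Delta(\E)\ge2$ forces $\Delta(\E')\ge2$. Both implications are thus inherited from $\omega$.

Let $s\ge2$, and suppose first that no member of $\E$ has deficiency in the open interval $(1,2)$. By parts 1) and 4) of Lemma~\ref{lem:h}, a member whose deficiency is at most $1$ or equal to $2$ has deficiency at most the sum of the deficiencies of its halves. So $\Delta(\E)\le\Delta(\E')$, and the implications are again inherited.

Otherwise, remove a member with deficiency in $(1,2)$. Its weight is at least $\bar t_{\omega0}\ge F_{k+2}$. Under the hypothesis of either implication, the remaining family has total deficiency greater than $2(s-1)$. By~\eqref{eq:strict} for $\omega0$ and $s-1$, its weight is at least $(s-1)F_{k+2}+F_{k+1}$. Hence $\w(\E)\ge sF_{k+2}+F_{k+1}$, which proves both implications.
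\end{proof}

\subsection{Patterns Attaining the Bound}
From now on, $c:=\frac1{240}\log_2\frac43$. We make no attempt to optimize this constant.

\begin{theorem}\label{th:upper}
Let $\A$ be the information set of $\RM(r,r+k)$, where $k\ge1$, and let $d=2^k$.
\begin{enumerate}
\item If $\lambda\ge3k+4$ and $r\ge2\lambda+4k(3k+4)$, then
$$
\bar t(\A)=F_{k+2},\qquad t(\A)=\min\{2^{k-1},F_{k+2}\}.
$$
\item For every fixed $p$, all sufficiently large $k$ and all $r\ge13k^2$,
$$
d^{\nu}\le t(\A)\le\bar t(\A)=O_p\!\left(d^{\nu}k^{1-\nu}\right).
$$
\item For all $p$, $r$ and $k$, we have $\bar t(\A)=O_p\!\left(2^{-c\min\{r,k\}}d\right)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:radius} lists the worst-case radii given by Theorem~\ref{th:lower} and part 1). Part 3) shows that the loss is a power of $d$ for RM codes of constant rate as well, since $r/k\to1$ for such codes.

\begin{table}[t]
\centering
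\caption{The smallest radius of SC decoding over all lengths, information sets and $p$}
\label{tab:radius}
\begin{tabular}{|l||c|c|c|c|c|c|c|c|c|}
\hline
Minimum distance $d$ & 4 & 8 & 16 & 32 & 64 & 128 & 256 & 512 & 1024\\ \hline
$d/2-1$ & 1 & 3 & 7 & 15 & 31 & 63 & 127 & 255 & 511\\ \hline
SC decoding & 1 & 3 & 7 & 12 & 20 & 33 & 54 & 88 & 143\\ \hline
\end{tabular}
\end{table}

The construction uses the fact that a run of zeros clips log-likelihood ratios at a level of our choice, up to a bounded error.

\begin{lemma}\label{lem:clip}
Let $1\le x\le\Lambda_\omega$. There is a word $\omega'=\omega0^m$ with $m\le2\Lambda_\omega$ and $x-1<\Lambda_{\omega'}\le x$ that has the following property. For every pattern $\e$ for $\omega$, the pattern $\tilde\e$ obtained by applying $\e\mapsto[\e,\0]$ $m$ times satisfies $\ell_{\omega'}(\tilde\e)\le\max\{\ell_\omega(\e),0\}$. If $\ell_\omega(\e)\le-x$, then also $\ell_{\omega'}(\tilde\e)\le1-\Lambda_{\omega'}$.
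\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:clip}]
For $\Lambda\ge1$,
$$
\Lambda-\ln\cosh\Lambda=\ln2-\ln(1+\eu^{-2\Lambda})\in(1/2,1).
$$
So the least $m\ge0$ with $\Lambda_{\omega0^m}\le x$ satisfies the stated bounds. The rest is clear if $m=0$. Otherwise $\ell_{\omega'}(\tilde\e)=\ell_\omega(\e)\boxplus y$, where $\theta(y)=\theta(\Lambda_\omega)^{2^m-1}$, and hence $y\ge\Lambda_{\omega'}$. This operation preserves the sign and does not increase the absolute value, which proves the first inequality. If $\ell_\omega(\e)\le-x\le-\Lambda_{\omega'}$, then
$$
\ell_{\omega'}(\tilde\e)\le-(\Lambda_{\omega'}\boxplus\Lambda_{\omega'})\le\ln2-\Lambda_{\omega'},
$$
which proves the second.
\end{proof}

\begin{lemma}\label{lem:block}
Let $j\ge0$ and $\ell_\omega(\e)\le-(3j+4)$. Then there are a word $\xi$ with $j$ ones and at most $2\Lambda_\omega+4j(3j+4)$ zeros, and a pattern $\e^*$ of weight $F_{j+2}\w(\e)$, such that
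$$
\ell_{\omega\xi}(\e^*)<-2,\qquad \Lambda_{\omega\xi}\le3j+4 .
$$
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
We extend the word in rounds, writing $\ell$ and $\Lambda$ for the quantities attached to the current word. We maintain two patterns $\va$ and $\vb$ with
\begin{equation}\label{eq:inv}
\ell(\va)\le1-\Lambda,\qquad \ell(\vb)\le1 .
\end{equation}
To start, apply Lemma~\ref{lem:clip} with $x=3j+4$ and take $\va=\vb=\tilde\e$. Then~\eqref{eq:inv} holds and $3j+3<\Lambda\le3j+4$.

In each round we first append a one. By~\eqref{eq:inv}, the patterns $[\va,\vb]$ and $[\va,\0]$ then have values at most $2-\Lambda$ and $1$, respectively, where $\Lambda$ is taken before the round. Next we apply Lemma~\ref{lem:clip} with $x=\Lambda-2$. This appends at most $4\Lambda$ zeros and replaces $\Lambda$ by a number in $(\Lambda-3,\Lambda-2]$. The padded versions of $[\va,\vb]$ and $[\va,\0]$ satisfy~\eqref{eq:inv}, and they become the new $\va$ and $\vb$.

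After $m\le j$ rounds we have $\Lambda>3(j-m)+3$, so all $j$ rounds can be carried out. The weights of $\va$ and $\vb$ after $m$ rounds are $F_{m+2}\w(\e)$ and $F_{m+1}\w(\e)$. We take for $\e^*$ the final $\va$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The lower bounds follow from Theorem~\ref{th:lower}. By~\eqref{eq:mono}, any word with at most $k$ ones and at most $r$ zeros can be extended to a word of $\A$ with exactly $k$ ones without increasing $\bar t_\omega/d_\omega$.

1) Apply Lemma~\ref{lem:block} to the empty word with $\e=(1)$ and $j=k$. This gives $\bar t(\A)\le F_{k+2}$, and~\eqref{eq:half} gives $t(\A)\le2^{k-1}$.

2) Let $q$ be the least integer with $2^q\lambda\ge3k+4$. For large $k$ we have $1\le q\le k$ and $2^q\lambda<6k+8$. Apply Lemma~\ref{lem:block} to the word $1^q$ and the all-one pattern, with $j=k-q$. For large $k$, we obtain a word $\omega$ with $k$ ones and at most $13k^2$ zeros, and a pattern $\e^*$ with
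\begin{equation}\label{eq:fixedp}
\ell_\omega(\e^*)<-2,\qquad
\w(\e^*)=2^qF_{k-q+2}\le\varphi\,d^{\nu}2^{q(1-\nu)}=O_p\!\left(d^{\nu}k^{1-\nu}\right).
\end{equation}

3) Start from the word $1^q$ and the all-one pattern, where now $q\ge0$ is least with $2^q\lambda\ge10$. Repeat the following step $B$ times: apply Lemma~\ref{lem:block} with $j=2$, and then append $111$, interleaving eight copies of the pattern. After a step, $\ell<-16$ and $\Lambda\le80$, so the next step is possible and uses at most $240$ zeros. Each step multiplies the weight of the pattern by $24$ and $d_\omega$ by $32$. The resulting word $\omega_B$ has $5B+O_p(1)$ ones and at most $240B+O_p(1)$ zeros, and
\begin{equation}\label{eq:omegaB}
\bar t_{\omega_B}\le(3/4)^B\,d_{\omega_B}.
\end{equation}
We may take $B\ge\min\{r,k\}/240-O_p(1)$. If $\min\{r,k\}$ is too small to allow any step, the claim follows from $\bar t(\A)\le d$.
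\end{proof}

\section{Radius of Typical and Reliable Stages}\label{sec:rel}
The words constructed above are special. In this section, we bound $t_\omega$ through the WDs, and then apply the bound to a random stage and to the stages that a polar code designed for the channel can use.

\subsection{Connection with the Weight Distributions}
Let $s_\omega$ be the number of vectors of minimum weight $d_\omega$ in $C^1_\omega$. This is the first nonzero component of the WD, and a closed formula for it is given in~\cite[Theorem 2]{pdp}. Put $\Phi(x):=x/\theta(x)$, so that $\Phi(x)\ge\max\{2,x\}$ for $x>0$, and define
$$
K_\omega:=\prod_{\xi0\text{ is a prefix of }\omega}\kappa_\xi,\qquad
P_\omega:=\prod_{\xi1\text{ is a prefix of }\omega}\left(1+\theta(\Lambda_\xi)^2\right).
$$

\begin{theorem}\label{th:wd}
For every $p$ and $\omega$,
\begin{equation}\label{eq:wd}
t_\omega\ \ge\ \frac{d_\omega}{2K_\omega}\ =\ \frac{d_\omega\,\Phi(\Lambda_\omega)}{2P_\omega\,\Phi(\lambda)}
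\ \ge\ \frac1{2\lambda}\ln\frac{T_\omega(z)}{S_\omega(z)}\ \ge\ \frac{d_\omega}2-\frac{\ln s_\omega}{2\lambda}.
\end{equation}
In particular, $t_\omega=d_\omega/2$ whenever $d_\omega\ge2$ and $s_\omega z^2<1$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:wd}]
By~\eqref{eq:avg} and parts 2) and 4) of Lemma~\ref{lem:h}, induction gives $\delta_\omega(\e)\le2K_\omega\w(\e)/d_\omega$. This proves the first inequality. The equality follows by multiplying the identities
$$
\frac{\Phi(\Lambda_{\xi0})}{\Phi(\Lambda_\xi)}=\frac1{\kappa_\xi},\qquad
\frac{\Phi(\Lambda_{\xi1})}{\Phi(\Lambda_\xi)}=1+\theta(\Lambda_\xi)^2
$$
along $\omega$. In the same way, $\kappa_\xi\le\Lambda_\xi/\Lambda_{\xi0}$ and $\Lambda_{\xi1}=2\Lambda_\xi$ give $K_\omega\le\lambda d_\omega/\Lambda_\omega$, which is the second inequality. By~\eqref{eq:cosets}, $s_{\omega1}=s_\omega^2$ and $s_{\omega0}=2s_\omega$. Since $\ln\cosh x\ge x-\ln2$, induction gives $\Lambda_\omega\ge\lambda d_\omega-\ln s_\omega$, which is the third inequality. If $s_\omega z^2<1$, then $t_\omega>d_\omega/2-1$, and the last claim follows from~\eqref{eq:half}.
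\end{proof}

\subsection{Typical Stages}
Almost every stage loses a constant factor against $d_\omega/2$, and no more than that.

\begin{theorem}\label{th:typical}
Fix $p$, and let $\omega(n)$ consist of the first $n$ terms of a sequence of independent fair bits. Almost surely, $t_{\omega(n)}/d_{\omega(n)}$ converges to a limit in the open interval $(0,1/2)$. In particular, the fraction of words of length $n$ with $t_\omega=d_\omega/2$ tends to zero.
\end{theorem}

\begin{lemma}\label{lem:110}
For every $p$ and every word $\xi$, there are $m\ge1$ and $\gamma<1/2$ with the following property. If $\omega$ begins with $\xi110$ and contains the run $1^m$ somewhere after this prefix, then $\bar t_\omega\le\gamma d_\omega$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:110}]
Let $\g$ be the row indexed by $\xi$, so that $\delta_\xi(\g)=2$. The pattern $[[\g,\g],[\g,\0]]$ for $\xi11$ has weight $\frac34d_{\xi11}$ and deficiency $3/2$. Padding it with zeros gives a pattern for $\xi110$ with deficiency $D:=h_{\xi11}(3/2)>3/2$. Every extension $\eta$ of $\xi110$ then has a pattern of weight $\frac34d_\eta$ and deficiency at least $D$. Indeed, we pass from $\e$ to $[\e,\e]$ at a one and to $[\e,\0]$ at a zero, and use~\eqref{eq:avg} and part 1) of Lemma~\ref{lem:h}.

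Choose positive integers $j$ and $m$ with $1/D<j2^{-m}<2/3$, and let $\eta1^m$ be a prefix of $\omega$, with $\eta$ as above. Interleave $j$ copies of the pattern for $\eta$ with $2^m-j$ zero patterns. The result has deficiency at least $Dj2^{-m}>1$ and weight $\gamma d_{\eta1^m}$, where $\gamma:=\frac34j2^{-m}<1/2$. It remains to apply~\eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:typical}]
The ratio is nonincreasing by~\eqref{eq:mono}, so it converges. Almost surely the sequence contains $110$, followed later by arbitrarily long runs of ones. By Lemma~\ref{lem:110}, the limit is less than $1/2$.

By Theorem~\ref{th:wd}, it remains to show that $K_{\omega(n)}$ is almost surely bounded. Write $\Lambda_n=\Lambda_{\omega(n)}$ and $R_n=\eu^{-\Lambda_n}$. By~\eqref{eq:clean}, $R_{n+1}$ equals $R_n^2$ or $2R_n/(1+R_n^2)$ with equal probabilities. Its conditional mean exceeds $R_n$ by
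$$
\frac{R_n^2(1-R_n)^2}{2(1+R_n^2)}\ge0 .
$$
So $R_n$ is a bounded submartingale and converges almost surely. It is squared infinitely often, so the limit is $0$ or $1$. That is, $\Lambda_n\to\infty$ or $\Lambda_n\to0$.

The ratio $\Lambda_{n+1}/\Lambda_n$ equals $2$ at every one. Along the zeros, it tends to $1$ in the first case and to $0$ in the second. By the strong law of large numbers, $\min\{\Lambda_n,1/\Lambda_n\}$ decays at least exponentially in both cases. Finally, $x\theta(x)/\ln\cosh x$ is $1+O(1/x)$ as $x\to\infty$ and $1+O(x^2)$ as $x\to0$. Hence the product defining $K_{\omega(n)}$ converges.
\end{proof}

\subsection{Reliable Stages}
The Bhattacharyya parameter of the synthetic channel indexed by $\omega$ is $Z_\omega=\mathbb E\,\eu^{-\ell_\omega(\e)/2}$, where $\e$ is the random noise of the BSC. We use the standard relations~\cite{arikan,ku}
\begin{equation}\label{eq:Z}
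Z_\varnothing=2\sqrt{p(1-p)},\qquad Z_{\omega1}=Z_\omega^2,\qquad
Z_\omega\sqrt{2-Z_\omega^2}\le Z_{\omega0}\le2Z_\omega-Z_\omega^2 .
\end{equation}
The next theorem shows that the worst loss on reliable stages is unbounded, but only polylogarithmic in $d_\omega$.

\begin{theorem}\label{th:reliable}
Fix $p$. Every word $\omega$ with $k$ ones and $Z_\omega\le1/2$ satisfies
$$
t_\omega\ge\frac{1-2p}{7\lambda}\cdot\frac{d_\omega}{\sqrt{k+3}} .
$$
On the other hand, for every sufficiently large $k$ there is a word with $k$ ones, $Z_\omega\le1/2$ and $\bar t_\omega=O_p(k^{-c}d_\omega)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:reliable}]
For each prefix $\xi$ of $\omega$, define the positive numbers
$$
x_\xi:=-\ln(1-Z_\xi^2),\qquad y_\xi:=-2\ln\theta(\Lambda_\xi),\qquad \rho_\xi:=x_\xi/y_\xi .
$$
As $\theta(\lambda)=1-2p$, we have $\rho_\varnothing=1$. At a zero, $x_{\xi0}\ge2x_\xi$ and $y_{\xi0}=2y_\xi$, so $\rho$ does not decrease. At a one,
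$$
x_{\xi1}=\psi(x_\xi),\qquad y_{\xi1}=2\ln\cosh(y_\xi/2),\qquad\text{where }\ \psi(x):=x-\ln(2-\eu^{-x}).
$$
We derive two lower bounds on $\rho_{\xi1}$.

Put $Y=\theta(\Lambda_\xi)^2$ and $\chi(u)=-\ln(1-u)$. Then
$$
\psi(y_\xi)=\chi\!\left((1-Y)^2\right),\qquad y_{\xi1}=\chi\!\left(\frac{(1-Y)^2}{(1+Y)^2}\right).
$$
Both $\psi$ and $\chi$ are convex and vanish at $0$. Hence, if $\rho_\xi\ge1$, then $x_{\xi1}\ge\rho_\xi\psi(y_\xi)\ge\rho_\xi(1+Y)^2y_{\xi1}$. By induction, every prefix satisfies
\begin{equation}\label{eq:rho1}
\rho_\xi\ge P_\xi^2\ge1 .
\end{equation}

Next, put $M=k+3$. The quantity $x_\xi$ does not decrease at a zero and decreases by less than $\ln2$ at a one. Since $x_\omega\le\ln(4/3)<1$, every prefix has $x_\xi+2\le M$. The inequalities $\ln(1+u)\le u$ and $\eu^{-x}\ge(2-x)/(2+x)$ give
$$
\psi(x)\ge x-1+\eu^{-x}\ge\frac{x^2}{x+2}.
$$
Also $y_{\xi1}\le y_\xi^2$. Therefore
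\begin{equation}\label{eq:rho2}
\rho_{\xi1}/M\ge(\rho_\xi/M)^2 .
\end{equation}

We claim that $P_\omega\le2\sqrt{\eu M}\,\Phi(\Lambda_\omega)$. If $\rho_\omega<\eu M$, this follows from~\eqref{eq:rho1}. Otherwise, let $\xi$ be the shortest prefix with $\rho_\xi\ge\eu M$, and let $j$ be the number of ones after it. Apply~\eqref{eq:rho1} to the prefix that is one symbol shorter than $\xi$. As each factor of $P_\omega$ is at most $2$, we get $P_\omega\le2^{j+1}\sqrt{\eu M}$. By~\eqref{eq:rho2}, $\ln\rho_\omega\ge2^j$. Moreover, $x_\omega<1$ and $y_\omega=4\operatorname{artanh}(\eu^{-\Lambda_\omega})\ge\eu^{-\Lambda_\omega}$, so
$$
\Phi(\Lambda_\omega)\ge\Lambda_\omega\ge\ln\rho_\omega\ge2^j .
$$
This proves the claim. The first assertion now follows from~\eqref{eq:wd}, since $\Phi(\lambda)=\lambda/(1-2p)$ and $4\sqrt\eu<7$.

For the second assertion, take the word $\omega_B$ from~\eqref{eq:omegaB}, and let $r\le240B+O_p(1)$ be its number of zeros. By~\eqref{eq:Z}, $1-Z_{\omega_B}\ge(1-Z_\varnothing)^{2^r}$. If we append $j\ge-2^r\log_2(1-Z_\varnothing)$ ones, the Bhattacharyya parameter becomes at most
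$$
\exp\left(-2^j(1-Z_{\omega_B})\right)\le1/\eu<1/2 .
$$
So $O_p(2^{240B})$ ones in total are enough, and for a given large $k$ we may take $B\ge(\log_2k)/240-O_p(1)$. By~\eqref{eq:mono} and~\eqref{eq:omegaB}, the resulting word has $\bar t_\omega/d_\omega\le(3/4)^B=O_p(k^{-c})$.
\end{proof}

\subsection{Capacity-Achieving Polar Codes}
A loss persists for codes obtained by the usual threshold rule, with both the code and the decoder matched to the channel.

\begin{theorem}\label{th:polar}
Fix $p\in(0,1/2)$, $\alpha\in(1/2,1)$ and $\beta\in(0,1/2)$. Put $k=\lfloor\beta n\rfloor$, $d=2^k$ and
$$
\A_n:=\left\{\omega\in\{0,1\}^n:\ Z_\omega\le Z_\varnothing^{\alpha d}\right\}.
$$
These polar codes achieve the capacity of the BSC under SC decoding. There is $\gamma=\gamma(p,\alpha)<1/2$ such that, for all large $n$, the minimum distance is $d$ and
$$
\frac{\alpha\ln(1/Z_\varnothing)}{\lambda}\,d\ \le\ t(\A_n)\ \le\ \bar t(\A_n)\ \le\ \gamma d .
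$$
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:polar}]
For $\beta'\in(\beta,1/2)$, the fraction of words with $Z_\omega\le2^{-N^{\beta'}}$ tends to the capacity~\cite{at}. These words lie in $\A_n$ for large $n$. The block error probability is at most $\sum_{\omega\in\A_n}Z_\omega\le NZ_\varnothing^{\alpha d}$~\cite{arikan}, which tends to zero. So the codes achieve capacity.

By~\eqref{eq:Z}, $Z_\omega\ge Z_\varnothing^{d_\omega}$. Thus each $\omega\in\A_n$ has $d_\omega\ge\alpha d>d/2$, and hence $d_\omega\ge d$. Choose $\alpha'\in(\alpha,1)$ and then $a\ge2$ with $2Z_\varnothing^{2^a}\le Z_\varnothing^{\alpha'2^a}$. By~\eqref{eq:Z}, the word
$$
\omega^*=1^a\,0\,1^{k-a}\,0^{n-k-1}
$$
has $Z_{\omega^*}\le NZ_\varnothing^{\alpha'd}$, so it belongs to $\A_n$ for large $n$. The minimum distance is therefore $d$. Lemma~\ref{lem:110} with $\xi=1^{a-2}$ gives $\bar t_{\omega^*}\le\gamma d$ for large $n$.

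Finally, $\ell_\omega\le\Lambda_\omega$ implies $Z_\omega\ge\eu^{-\Lambda_\omega/2}$. By Theorem~\ref{th:wd}, $t_\omega\ge\ln(1/Z_\omega)/\lambda$, and the lower bound follows.
\end{proof}

\section{Successive Cancellation List Decoding}\label{sec:list}
The SC list decoder~\cite{tv} assigns to each path a \emph{metric}, namely the sum of the likelihoods of all vectors in the coset of that path. The metric of a path is thus the sum of the metrics of its two extensions. At an information stage, the decoder extends each path in both ways and keeps the $L$ extensions of largest metric. Lower bounds on the list size for RM codes are known under random noise~\cite{iu}. We show that a large list may be needed even below half the minimum distance.

\begin{theorem}\label{th:list}
Fix $p$. There is $c_p>0$ such that the following holds for every sufficiently large $k$. For some RM code of distance $d=2^k$ and length $2^{O(k^2)}$, some error pattern of weight less than $d/2$ makes the SC list decoder with exact metrics discard the transmitted path whenever
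$$
\log_2L\le c_p\,(d/k)^{1-\nu}.
$$
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{th:list}]
Take $\omega$ and $\e^*$ from~\eqref{eq:fixedp}. Let $n$ be the length of $\omega$, let $i$ be its index, and put $N=2^n$. Let $m=2^b$ be the largest power of two with $m\,\w(\e^*)<d/2$. Then $b\le k$ and $m\ge d/(4\w(\e^*))$. By~\eqref{eq:fixedp}, it suffices to treat $L\le2^{m-1}$.

Consider the RM code of length $Nm$ and distance $d$. The $m$ consecutive stages $im,\ldots,im+m-1$ have the prefix $\omega$, so all of them are information stages. Split the coordinates into $m$ classes by their residues modulo $m$. Transmit the zero codeword and place the pattern $\e^*$ in each class.

We have $G_{Nm}=G_N\otimes G_m$, and $G_m$ is invertible. Hence the paths of length $(i+1)m$ that begin with $im$ zeros correspond bijectively to the vectors $\vv\in\{0,1\}^m$, in such a way that the coset of the path $\vv$ is
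$$
C_\omega^{v_0}\times\cdots\times C_\omega^{v_{m-1}} .
$$
The transmitted path is $\vv=\0$. If its metric is $\mu$, then the path $\vv$ has metric $\mu\exp(-\ell_\omega(\e^*)\w(\vv))$. Call this path \emph{strong} if $\w(\vv)\ge m/2$. There are at least $2^{m-1}\ge L$ strong paths. Each of them, and so each of their prefixes, has metric at least $\eu^m\mu>2^m\mu$.

We may assume that the transmitted path is in the list just before stage $im$. If no prefix of a strong path is discarded during the next $m$ stages, then the strong paths fill the list, and the transmitted path is lost. Otherwise, after some stage of this block the list consists of $L$ paths of metric greater than $2^m\mu$. Every path has an extension with at least half of its metric. So the smallest metric in the list falls by a factor of at most two at each remaining stage of the block. At the end of the block, all $L$ paths have metric greater than $\mu$, and the transmitted path is again lost.
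\end{proof}

\begin{rmrk}
If each sum in~\eqref{eq:llr} is replaced by its largest term, we obtain the min-sum decoder. By the triangle inequality, its decision statistic is at least $\lambda(d_\omega-2\w(\e))$. Hence the pattern of Theorem~\ref{th:list} is corrected by min-sum SC decoding without any list.
\end{rmrk}

\section{Conclusion}\label{sec:concl}
On the BSC, the number of errors that exact SC decoding is guaranteed to correct at minimum distance $2^k\ge2$ is $\min\{2^{k-1},F_{k+2}\}-1$, and this cannot be improved without further assumptions. For fixed $p$, the loss against half the distance is a power of $d$ in the worst case, a power of $\log d$ on the worst reliable stages, and a constant factor on typical stages.

Some gaps remain. For fixed $p$, the two bounds in part 2) of Theorem~\ref{th:upper} differ by a factor of order $k^{1-\nu}$. For RM codes of constant rate, we have placed the exponent of the radius only between $\nu$ and $1-c$. The right power of $k$ in Theorem~\ref{th:reliable} is also open. Finally, we do not know the distribution of the limit in Theorem~\ref{th:typical}.

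\end{document}
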